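# Asymptotic analysis of a primal-dual penalty algorithm for degenerate equality constrained minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper studies the primal-dual quadratic penalty algorithm of Armand, Benoist, Omheni and Pateloup on degenerate problems with locally Lipschitz second derivatives. Its superlinear convergence was known under linear independence of the constraint gradients and second order sufficiency. We replace both hypotheses by a local error bound and the second order necessary condition at one accumulation point, so that neither the solution nor the multiplier needs to be isolated. For any $\sigma\in(0,1)$ and an explicit choice of the parameters, the whole sequence then converges with R-order at least $1+\sigma$, eventually by full Newton steps. More general choices are covered if, along a subsequence tending to that point, the residual is $\mathrm O(\mu^\gamma)$, where $\mu$ is the penalty parameter and $\gamma>1/(2-\sigma)$. This threshold is sharp. Under the same residual condition and second order sufficiency, the tangency of convergent iterates to the penalty trajectory is extended to rank deficient Jacobians. For accurate enough Hessians and a limit multiplier of least norm, it holds in the primal variables and in the dual component lying in the range of the Jacobian. Runs with other limit multipliers are also described.

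**Keywords** Equality constraints · Primal-dual method · Quadratic penalty method · Degenerate problems · Error bound · Superlinear convergence

**Mathematics Subject Classification** 49M15 · 65K05 · 90C30

## 1 Introduction

This paper is concerned with the rate of convergence of a primal-dual method for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. No assumption is made on the rank of the Jacobian $A(x)$ of $g$.

The method is due to Armand, Benoist, Omheni and Pateloup [2]. They proved its superlinear convergence at regular solutions and saw no loss of this property in experiments with dependent constraints. They asked whether their asymptotic results survive without the linear independence constraint qualification (LICQ). We address this question, and we also allow nonisolated primal solutions.

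### 1.1 General scheme and results

With $w=(x,y)$, the stationary points of $f+\frac1{2\mu}\|g\|^2$ are given by the zeros of

$$F(w,\mu)=\begin{pmatrix}\nabla f(x)+A(x)^\top y\\ g(x)-\mu y\end{pmatrix}.$$

At an iterate $(w_k,\mu_k)$, the method selects a new parameter $\mu_k^+$, eventually not smaller than $\mu_k^{1+\sigma}$ for a fixed $\sigma\in(0,1)$. It then computes $w_k^+=w_k+d_k$ from

$$\begin{pmatrix}H_k&A(x_k)^\top\\ A(x_k)&-\mu_kI\end{pmatrix}\begin{pmatrix}d_k^x\\ d_k^y\end{pmatrix}=-F(w_k,\mu_k^+), \tag{2}$$

where $H_k$ approximates the Hessian of the Lagrangian. If $\|F(w_k^+,\mu_k^+)\|$ does not exceed a tolerance $\varepsilon_k$, the pair $(w_k^+,\mu_k^+)$ is accepted and the step is called *full*. Otherwise an inner algorithm is run.

The result to be extended is [2, Theorem 3]. It assumes that $w_k$ converges to a point satisfying LICQ and the second order sufficient condition (SOSC), that the second derivatives are locally Lipschitz, and that the error in $H_k$ is $\mathrm O(\mu_k)$. It states that the steps are eventually full and that $w_k=\mathbf w(\mu_k)+\mathrm o(\mu_k)$, where $\mathbf w$ is the trajectory of zeros of $F$.

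Our results use a proximity condition: along a subsequence converging to the solution,

$$\|F(w_k,\mu_k)\|=\mathrm O(\mu_k^\gamma)\quad\text{for some }\gamma>\frac1{2-\sigma}. \tag{3}$$

It holds automatically in the setting of [2], and in general it can be enforced through $\varepsilon_k$.

* **Full steps and rate (Section 3).** LICQ and SOSC are replaced by a local error bound and the second order necessary condition at an accumulation point. Assume (3), a fast decrease of $\mu_k$, a relaxed tolerance and, if SOSC fails, a small regularization of $H_k$. Then the whole sequence converges, the steps are eventually full, and $\|x_k-x^*\|\le C^k\mu_k$ (Theorem 1). Corollary 1 gives explicit parameters that meet all these algorithmic requirements.
* **Tangency (Section 4).** Under (3) and the hypotheses of [2] without LICQ, a limit multiplier of least norm yields full steps for every admissible choice of $\mu_k^+$ and $\varepsilon_k$. Tangency holds up to the dual component in $\ker A(x^*)^\top$, and in all components if $\liminf\mu_k^+/\mu_k>1/2$ (Theorem 2). This contains the theorem of [2]. For any other limit multiplier reached by full steps, Theorem 3 gives the exact dual rate and a sufficient condition for primal tangency.
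* **Sharpness (Section 5).** The thresholds $1/(2-\sigma)$ and $1/2$ cannot be lowered, and the factor $C^k$ cannot be replaced by a constant.

When no multiplier exists we prove only a lower bound on the primal error, which excludes the estimates above.

### 1.2 Related work and motivation

Fast local convergence of the quadratic penalty method at regular solutions goes back to Gould [12]. Tangency of primal-dual iterates to a trajectory was studied by Armand and Benoist [1]. Armand and Omheni [3] obtained a quadratic rate under the standard regularity assumptions by passing to an augmented Lagrangian. The penalty estimates of Izmailov and Solodov [16] under the strict Mangasarian–Fromovitz condition also concern regular solutions of (1), since that condition reduces to LICQ for equalities.

For degenerate problems, fast convergence is known for other methods. Stabilized SQP, introduced by Wright [18], converges quadratically without a constraint qualification under SOSC [13] and near noncritical multipliers [15]. Globalized methods of this type appear in [6, 11], related bounds on regularized matrices in [5], and a study of the primal rate in Wu, Wang and Hu [19]. Nonisolated solutions are treated under error bounds by Yamashita and Fukushima [21], Fischer [10], Armand and Tran [4], and Lee and Wright [17]. From this literature we borrow the error bound hypothesis, the comparison of an iterate with a nearest solution, and the use of a vanishing regularization. We do not claim a higher order than these methods attain.

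Those analyses typically rest on a step whose length is of the order of the distance to the solution set. The penalty step (2) does not have this property. Its right-hand side contains $\mu_k^+y_k$, while the inverse of its matrix has norm at least of order $1/\mu_k$ in the rank deficient case. The iterates can therefore move along the solution set by about $\mu_k^+/\mu_k$, which is much more than their distance to it. The main task is to control this motion. Its effect on the multipliers resembles the Tikhonov regularization of the proximal point method [20], where the divergence of a series of parameters leads to the selection of a particular solution.

### 1.3 Notation

Norms are Euclidean, and $\succeq$ is the positive semidefinite order. We set

$$\mathcal L(w)=f(x)+y^\top g(x),\qquad \mathcal H(w)=\nabla^2_{xx}\mathcal L(w),\qquad \mathcal J(w)=F'_w(w,0),$$

and $S=\{w:F(w,0)=0\}$. SOSC at $w\in S$ means that $\mathcal H(w)$ is positive definite on $\ker A(x)$. The letter $C$ denotes positive constants that are independent of $k$ and may change from line to line.

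## 2 Algorithm description

We recall the outer algorithm of [2]. Its data are $\sigma,a\in(0,1)$, $b\ge a$, $c>0$, a positive sequence $s_k\to0$ with $\limsup s_k^{1+\sigma}/s_{k+1}<1$, a point $w_0$ and $\mu_0\in(0,s_0]$.

**Algorithm 1 (iteration $k$)**

1. Select $\mu_k^+$ between $\min\{\mu_k^{1+\sigma},a\mu_k,s_k\}$ and $\min\{b\mu_k,s_k\}$.
2. Select a symmetric $H_k$ for which $K_k:=H_k+\mu_k^{-1}A(x_k)^\top A(x_k)$ is positive definite.
3. Solve (2) and set $w_k^+=w_k+d_k$.
4. Select $\varepsilon_k\ge c\mu_k^+$.
5. If $\|F(w_k^+,\mu_k^+)\|\le\varepsilon_k$, take $(w_{k+1},\mu_{k+1})=(w_k^+,\mu_k^+)$. Otherwise obtain from an inner algorithm a pair with $\mu_{k+1}\in[\mu_k^+,s_k]$ and $\|F(w_{k+1},\mu_{k+1})\|\le\varepsilon_k$.

Step 2 is equivalent to the inertia condition of [2]. As in the asymptotic analysis of that paper, we suppose that the inner algorithm always succeeds, and we use nothing else about it.

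Define

$$t_k=\frac{\mu_k^+}{\mu_k},\qquad r_k=\|F(w_k,\mu_k)\|,\qquad R_k=r_k+\mu_k,$$

$$\chi_k=\frac{R_k^2}{\mu_k},\qquad \tau_k=t_k+\chi_k,\qquad E_k=H_k-\mathcal H(w_k).$$

Since $\mu_k\le s_{k-1}$, we have $\mu_k\to0$, and the lower bound in Step 1 is eventually $\mu_k^{1+\sigma}$. Hence, for large $k$,

$$\mu_k^\sigma\le t_k\le b,\qquad \mu_{k+1}\ge t_k\mu_k,\qquad r_{k+1}\le\|F(w_k^+,\mu_k^+)\|. \tag{4}$$

The last inequality, also used in [2], holds in both branches of Step 5. The definitions give

$$\mu_k\le R_k\le\chi_k\le\tau_k,\qquad \mu_k\tau_k=\mu_k^++R_k^2. \tag{5}$$

The tolerance recommended in [2] is

$$\varepsilon_k=\rho\max\{r_i:\max\{0,k-\ell+1\}\le i\le k\}+\theta\mu_k, \tag{6}$$

with $\rho\in(0,1)$, $\theta>0$ and $\ell\ge1$. It is at least $\min\{\rho,\theta\}R_k$.

## 3 Asymptotic analysis under an error bound

We fix $w^*=(x^*,y^*)\in S$, without supposing that the iterates converge. We first estimate one step, and then show that the iterates remain near $w^*$.

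### 3.1 Assumptions and basic results

The first three assumptions concern the problem.

**Assumption 1** *The second derivatives of $f$ and $g$ are Lipschitz continuous near $x^*$.*

**Assumption 2** *There is $\kappa>0$ such that $\operatorname{dist}(w,S)\le\kappa\|F(w,0)\|$ for all $w$ near $w^*$.*

**Assumption 3** *The matrix $\mathcal H(w^*)$ is positive semidefinite on $\ker A(x^*)$.*

Assumptions 2 and 3 follow from SOSC alone (Lemma 4). They also hold at every primal-dual solution of an equality constrained convex quadratic program, whatever the ranks of its matrices.

The next two assumptions concern the run.

**Assumption 4** *There is $\beta>0$ such that $\|E_k\|\le\beta\tau_k$ and $K_k\succeq\beta^{-1}\tau_kI$ for all large $k$ for which $\chi_k\le1$ and $w_k$ lies in a fixed neighborhood of $w^*$.*

Under SOSC this follows from the Hessian hypothesis of [2] (Lemma 4). In general it is satisfied by $E_k=\tau_kI$ (see the proof of Corollary 1).

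**Assumption 5** *There are $\gamma\in(\frac1{2-\sigma},1)$, $M>0$ and an infinite set $\mathcal K$ of indices along which $w_k\to w^*$ and $r_k\le M\mu_k^\gamma$.*

Any index with $r_k\le M\mu_k^\gamma$ will be called *close*. Put $\delta=(2-\sigma)\gamma-1>0$. By (4), every large close index satisfies

$$R_k\le(M+1)\mu_k^\gamma,\qquad \chi_k\le C\mu_k^{2\gamma-1}\le C\mu_k^\delta t_k^\gamma. \tag{7}$$

In particular $\chi_k\le1$ for such an index.

**Lemma 1** *Under Assumptions 1–3, the following hold in a neighborhood of $w^*$.*

*(i) For $\bar w\in S$ and $u\in\mathbb R^n$, $\operatorname{dist}(u,\ker A(\bar x))\le C\|A(\bar x)u\|$.*

*(ii) For any $w$ and $\mu>0$, with $R=\|F(w,\mu)\|+\mu$,*

$$\operatorname{dist}(w,S)\le CR\qquad\text{and}\qquad\mathcal H(w)+\frac1{2\mu}A(x)^\top A(x)\succeq-CR\,I.$$

*Proof* We first show that the inertia of $\mathcal J$ is constant on $S$ near $w^*$. This is a symmetric version of the constant rank property of Behling and Iusem [7].

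Let $\bar w\in S$ be near $w^*$, and let $z$ be a unit eigenvector of $\mathcal J(\bar w)$ with eigenvalue $\lambda\ne0$. For small $h>0$, let $w_h$ be a point of $S$ nearest to $\bar w+hz$. Then $\|w_h-\bar w\|\le2h$, so $\mathcal J(\bar w)(w_h-\bar w)=\mathrm O(h^2)$ and $z^\top(w_h-\bar w)=\mathrm O(h^2)$. Therefore

$$h-\mathrm O(h^2)\le\|\bar w+hz-w_h\|\le\kappa\|F(\bar w+hz,0)\|=\kappa|\lambda|h+\mathrm O(h^2).$$

Thus every nonzero eigenvalue has modulus at least $1/\kappa$. The continuity of eigenvalues proves the claim.

Let the columns of $Z$ form a basis of $\ker A(\bar x)$. By the inertia formula for bordered matrices [8], the number of negative eigenvalues of $\mathcal J(\bar w)$ is $\operatorname{rank}A(\bar x)+n_-$, where $n_-$ counts those of $Z^\top\mathcal H(\bar w)Z$. Assumption 3 and the lower semicontinuity of the rank give

$$\operatorname{rank}A(\bar x)+n_-=\operatorname{rank}A(x^*)\le\operatorname{rank}A(\bar x).$$

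So $n_-=0$ and the rank of $A$ is constant on $S$ near $w^*$. The nonzero singular values of $A(\bar x)$ are then bounded away from zero, which proves (i).

The first part of (ii) follows from $\|F(w,0)\|\le\|F(w,\mu)\|+\mu\|y\|$. For the second, let $\bar w$ be a point of $S$ nearest to $w$, and let $u_0$ be the projection of $u$ onto $\ker A(\bar x)$. Since $n_-=0$, part (i) gives

$$u^\top\mathcal H(\bar w)u\ge(u-u_0)^\top\mathcal H(\bar w)(u+u_0)\ge-C\|A(\bar x)u\|\|u\|.$$

Replacing $\bar w$ by $w$ on both sides costs at most $CR\|u\|^2$. It remains to use $\mu\le R$ and

$$C\|A(x)u\|\|u\|\le\frac1{2\mu}\|A(x)u\|^2+\frac{C^2\mu}2\|u\|^2.\qquad\square$$

The next lemma is the central estimate. The dual step may be long, but the primal step remains of the order of $R_k$.

**Lemma 2** *Under Assumptions 1–4, there is a neighborhood $V$ of $w^*$ such that, for all large $k$ with $w_k\in V$ and $\chi_k\le1$,*

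$$\|d_k^x\|\le CR_k,\qquad\|d_k^y\|\le C\tau_k, \tag{8}$$

$$\|F(w_k^+,\mu_k^+)\|\le C\big(\|E_k\|+R_k+\|d_k^y\|\big)R_k\le C\tau_kR_k. \tag{9}$$

*Proof* We drop the index $k$ and write $A=A(x)$. Note that $\tau\le b+1$, so $H$ is bounded, and that $R\le\sqrt\mu$ is small.

Let $\bar w$ be a point of $S$ nearest to $w$. Put $\bar A=A(\bar x)$, $e=w-\bar w$ and $z=e+d$. By Lemma 1, $\|e\|\le CR$. Since $F(w,0)=\mathcal J(w)e+\mathrm O(R^2)$, system (2) becomes

$$Hz^x+A^\top z^y=p,\qquad Az^x-\mu z^y=q, \tag{10}$$

with $p=Ee^x+\mathrm O(R^2)$ and $q=\mu^+y-\mu e^y+\mathrm O(R^2)$. By (5),

$$\|p\|\le C\tau R,\qquad\|q\|\le C\mu\tau,\qquad R\le\sqrt{\mu\tau}.$$

The rest of the proof has three parts.

*Part 1: a first bound.* Lemma 1(ii) and $\|E\|\le\beta\tau$ give $K\succeq\frac1{2\mu}A^\top A-C\tau I$. Together with $\tau I\preceq\beta K$, this yields

$$\tau I+\mu^{-1}A^\top A\preceq CK.$$

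Eliminating $z^y$ from (10) gives $Kz^x=p+\mu^{-1}A^\top q$. With $N^2=\tau\|z^x\|^2+\mu^{-1}\|Az^x\|^2$, we obtain

$$N^2\le C(z^x)^\top Kz^x\le CN\Big(\frac{\|p\|}{\sqrt\tau}+\frac{\|q\|}{\sqrt\mu}\Big)\le CN\tau\sqrt\mu.$$

Using also the second equation of (10), we get

$$\|z^x\|\le C\sqrt{\mu\tau},\qquad\|Az^x\|\le C\mu\tau,\qquad\|z^y\|\le C\tau.$$

*Part 2: improvement of the primal bound.* Let $u$ be the projection of $z^x$ onto $\ker\bar A$. By Lemma 1(i) and Part 1,

$$\|z^x-u\|\le C\|\bar Az^x\|\le C\big(\mu\tau+R\sqrt{\mu\tau}\big)\le C\mu\tau.$$

It follows that $\|Au\|\le C\mu\tau$. We also have $\|Au\|=\|(A-\bar A)u\|\le CR\|u\|$. Multiplying these two bounds gives

$$\mu^{-1}\|Au\|^2\le C\tau R\|u\|.$$

The first equation of (10) gives

$$u^\top Hu=u^\top p-(Au)^\top z^y-u^\top H(z^x-u)\le C\tau R\|u\|.$$

Adding the last two inequalities, we get $\beta^{-1}\tau\|u\|^2\le u^\top Ku\le C\tau R\|u\|$. Hence $\|u\|\le CR$ and $\|z^x\|\le CR$. As $d=z-e$, this proves (8).

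*Part 3: the new residual.* Taylor's formula in $x$ and system (2) give

$$\nabla_x\mathcal L(w^+)=-Ed^x+\big(A(x^+)-A(x)\big)^\top d^y+\mathrm O(R^2), \tag{11}$$

$$g(x^+)=\mu^+y+\mu d^y+\mathrm O(R^2). \tag{12}$$

In particular $g(x^+)-\mu^+y^+=(\mu-\mu^+)d^y+\mathrm O(R^2)$. Since $|\mu-\mu^+|\le CR$, inequality (9) follows. □

The last lemma shows that closeness propagates and that its exponent improves.

**Lemma 3** *Let Assumption 5 hold and let $\bar\gamma\in[\gamma,1]$. Suppose that, for some nonnegative sequence $\omega_k\to0$, every large close index satisfies*

$$r_{k+1}\le\big(\omega_kt_k^{\bar\gamma}+C\chi_k\big)R_k. \tag{13}$$

*Then $r_k=\mathrm o(\mu_k^{\bar\gamma})$.*

*Proof* For a large close index, (4), (7) and (13) give

$$r_{k+1}\le C(\omega_k+\mu_k^\delta)(t_k\mu_k)^\gamma\le M\mu_{k+1}^\gamma.$$

Since $\mathcal K$ is infinite, all large indices are close.

Now suppose that $r_k=\mathrm O(\mu_k^\alpha)$ for some $\alpha\in[\gamma,\bar\gamma]$, and let $\alpha'=\min\{\bar\gamma,\alpha+\delta\}$. Then $\sigma\alpha'<\sigma\alpha+\delta\le2\alpha-1$, so that

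$$\chi_k=\mathrm O(\mu_k^{2\alpha-1})=\mathrm o(t_k^{\alpha'}).$$

By (13), the numbers $h_k=r_k/\mu_k^{\alpha'}$ satisfy $h_{k+1}\le\mathrm o(1)(h_k+1)$. Hence $h_k\to0$. Starting from $\alpha=\gamma$, finitely many repetitions reach $\alpha'=\bar\gamma$. □

### 3.2 Asymptotic result

**Theorem 1** *Let Assumptions 1–5 hold. Suppose that $\sum t_k<\infty$, or that $t_k=\mathrm O(\mu_k^{\sigma'})$ for some $\sigma'>0$. Suppose also that, for some $c'>0$,*

$$\varepsilon_k\ge c'\min\{R_k,(\mu_k^+)^\gamma\}. \tag{14}$$

*Then the following hold.*

*(i) The whole sequence $\{w_k\}$ converges to $w^*$, and the steps are eventually full.*

*(ii) We have $R_{k+1}=\mathrm O(t_kR_k)$, and $R_k=\mathrm o(\mu_k^\alpha)$ for every $\alpha<1$. In particular $R_k\to0$ Q-superlinearly and $R_k\le C^k\mu_k$ for $k\geq 1$. Moreover,*

$$\|x_k-x^*\|+\|F(w_k,0)\|=\mathrm O(R_k),\qquad\|y_k-y^*\|=\mathrm O\Big(\sum_{j\ge k}t_j\Big).$$

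*(iii) If $\nabla f(x^*)\ne0$, then $\mu_k=\mathrm O(\|x_k-x^*\|)$.*

*Proof* (i) In both cases $t_k\to0$. Let $B\subset V$ be a closed ball centered at $w^*$. Consider a large close index $k$ with $w_k\in B$. By (7) and (9),

$$\|F(w_k^+,\mu_k^+)\|\le C\big(t_k^{1-\gamma}+\mu_k^\delta\big)t_k^\gamma R_k\le C\big(t_k^{1-\gamma}+\mu_k^\delta\big)\min\{R_k,(\mu_k^+)^\gamma\}.$$

The factor in front of the minimum tends to zero. So, for $k$ large enough, the step is full by (14), the index $k+1$ is close, and

$$\mu_{k+1}\le\mu_k/2,\qquad\|w_{k+1}-w_k\|\le C\big(t_k+\mu_k^{2\gamma-1}\big).$$

Start from a large $k_0\in\mathcal K$. The argument can be repeated as long as the iterates stay in $B$. According to the hypothesis made on $t_k$, the total length of these steps is at most

$$C\Big(\sum_{j\ge k_0}t_j+\mu_{k_0}^{2\gamma-1}\Big)\qquad\text{or}\qquad C\big(\mu_{k_0}^{\sigma'}+\mu_{k_0}^{2\gamma-1}\big).$$

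This bound and $\|w_{k_0}-w^*\|$ tend to zero as $k_0\to\infty$ in $\mathcal K$. For a suitable $k_0$, the iterates therefore never leave $B$, all later steps are full, and their lengths are summable. The limit is the accumulation point $w^*$.

(ii) For any $\bar\gamma\in[\gamma,1)$, inequality (9) gives (13) with $\omega_k=Ct_k^{1-\bar\gamma}$. By Lemma 3, $R_k=\mathrm o(\mu_k^\alpha)$ for every $\alpha<1$. Taking $\alpha=(1+\sigma)/2$ and using (4) and (9), we get

$$\chi_k=\mathrm o(t_k),\qquad R_{k+1}=r_{k+1}+t_k\mu_k=\mathrm O(t_kR_k). \tag{15}$$

Thus $R_{k+1}/\mu_{k+1}\le CR_k/\mu_k$ and $\sum_{j\ge k}R_j=\mathrm O(R_k)$. The bounds on $x_k-x^*$ and $y_k-y^*$ follow by summing (8). Finally, $\|F(w_k,0)\|\le r_k+\mu_k\|y_k\|$.

(iii) The first row of (2) gives $A(x_k)^\top d_k^y=\mathrm O(R_k)$. By (15), $R_k^2=\mathrm o(\mu_{k+1})$. Multiplying (12) by $A(x_k)^\top$, we obtain

$$A(x_k)^\top g(x_{k+1})=\mu_{k+1}\big(-\nabla f(x^*)+\mathrm o(1)\big).$$

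The left-hand side is $\mathrm O(\|x_{k+1}-x^*\|)$, which ends the proof. □

The tolerance (6) satisfies (14). Capping it enforces Assumption 5 at every accumulation point, and leads to the following statement.

**Corollary 1** *Fix $\gamma\in(\frac1{2-\sigma},1)$ and run Algorithm 1 with these choices:*

* *$\mu_k^+$ is the lower bound in Step 1;*
* *$H_k=\mathcal H(w_k)+\tau_kI$ whenever this matrix is admissible in Step 2;*
* *$\varepsilon_k$ is $(\mu_k^+)^\gamma$, or the minimum of this value and (6).*

*Every accumulation point then belongs to $S$. If one of them, $w^*$, satisfies Assumptions 1–3, all conclusions of Theorem 1 hold and $w_k\to w^*$ with R-order at least $1+\sigma$. If also $\nabla f(x^*)\ne0$, then*

$$\|x_{k+1}-x^*\|=\mathrm o(\|x_k-x^*\|^p)\quad\text{for every }p\in[1,1+\sigma).$$

*Proof* Both tolerances satisfy (14), and Step 4 for a suitable $c$. Step 5 gives $r_{k+1}\le\mu_{k+1}^\gamma$. So accumulation points lie in $S$ and satisfy Assumption 5.

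Next, $\tau_k\ge2R_k\sqrt{t_k/\mu_k}$, so $R_k=\mathrm o(\tau_k)$ by (4). By Lemma 1(ii), for large $k$ with $w_k$ near $w^*$, the proposed $H_k$ gives

$$K_k\succeq(\tau_k-CR_k)I\succeq\tfrac12\tau_kI.$$

It is therefore admissible, and Assumption 4 holds.

Since $t_k=\mu_k^\sigma$ for large $k$, Theorem 1 applies. It gives $\mu_{k+1}=\mu_k^{1+\sigma}$ eventually and $\|w_k-w^*\|=\mathrm O(\mu_k^\sigma)$. The last claim follows from (ii), with $\alpha=p/(1+\sigma)$, and from (iii). □

## 4 Tangency to the trajectory

We now return to the setting of [2], without LICQ. Write $A_*=A(x^*)$. Let $Q$ and $P=I-Q$ be the orthogonal projectors onto $\operatorname{range}A_*$ and $\ker A_*^\top$. The multipliers at $x^*$ form the affine space $y^*+\ker A_*^\top$, whose element of least norm is $\hat y=Qy^*$. Put $\hat w=(x^*,\hat y)$ and $X=\mathbb R^n\times\operatorname{range}A_*$.

### 4.1 Assumptions and basic results

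**Assumption 6** *SOSC holds at $w^*$.*

**Assumption 7** *$\|E_k\|=\mathrm o(t_k)$.*

By (4), Assumption 7 is weaker than the condition $\|E_k\|=\mathrm O(\mu_k)$ of [2]. We will use the expansion

$$F(w,0)=\mathcal J(w^*)\begin{pmatrix}x-x^*\\ Q(y-y^*)\end{pmatrix}+\mathrm O\big(\|x-x^*\|\,\|w-w^*\|\big). \tag{16}$$

Part (i) of the next lemma is well known; see, e.g., [15].

**Lemma 4** *Let Assumptions 1 and 6 hold.*

*(i) The matrix $\mathcal J(w^*)$ maps $X$ bijectively onto itself. Near $w^*$,*

$$\|x-x^*\|+\|Q(y-y^*)\|\le C\|F(w,0)\|.$$

*In particular, Assumptions 2 and 3 hold.*

*(ii) If Assumption 7 holds, so does Assumption 4. For the indices covered by Lemma 2, we then have*

$$d_k^y=-t_kPy_k+\mathrm O(\chi_k). \tag{17}$$

*Proof* (i) The space $X$ is invariant under $\mathcal J(w^*)$. If $(u,u')\in X$ is mapped to zero, then $A_*u=0$ and $u^\top\mathcal H(w^*)u=0$. So $u=0$, and then $A_*^\top u'=0$ gives $u'=0$. The inequality follows by absorbing the remainder in (16). It implies Assumption 2 because $(x^*,y^*+P(y-y^*))\in S$. Assumption 3 is immediate.

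(ii) SOSC implies that $\mathcal H(w^*)+\pi A_*^\top A_*$ is positive definite for some $\pi>0$, whatever the rank of $A_*$ [9]. As $E_k\to0$, the matrices $K_k$ are uniformly positive definite for large $k$ with $w_k$ near $w^*$. Since $\tau_k\le b+1$ when $\chi_k\le1$, Assumption 4 follows.

Shrink $V$ so that (i) holds on it. By (i) and (8), both $x_k$ and $x_k^+$ are within $CR_k$ of $x^*$. Since $PA_*=0$, we have $Pg(x_k^+)=\mathrm O(R_k^2)$. Then (12) gives $Pd_k^y=-t_kPy_k+\mathrm O(\chi_k)$. The first row of (2) gives

$$A_*^\top d_k^y=-\nabla_x\mathcal L(w_k)-H_kd_k^x-(A(x_k)-A_*)^\top d_k^y=\mathrm O(R_k).$$

Hence $Qd_k^y=\mathrm O(R_k)=\mathrm O(\chi_k)$. □

When $P\ne0$, the matrix $\mathcal J(\hat w)$ is singular and the implicit function theorem does not apply to $F$. It does apply after a rescaling.

**Lemma 5** *Let Assumption 1 hold and let SOSC hold at $\hat w$. For small $\mu>0$, the equation $F(w,\mu)=0$ has exactly one solution $\mathbf w(\mu)=(\mathbf x(\mu),\mathbf y(\mu))$ in a fixed neighborhood of $\hat w$. It satisfies*

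$$\mathbf w(\mu)=\hat w+\mu(\xi,\eta+\nu)+\mathrm o(\mu),$$

*where $(\xi,\eta)\in X$ solves $\mathcal J(\hat w)(\xi,\eta)=(0,\hat y)$ and $\nu=\frac12Pg''(x^*)[\xi,\xi]$.*

*Proof* For $\mu\ne0$ and $z=(u,u')$, define

$$\Psi(z,\mu)=\begin{pmatrix}\mu^{-1}I&0\\0&\mu^{-1}Q+\mu^{-2}P\end{pmatrix}F(\hat w+\mu z,\mu),$$

and set

$$\Psi(z,0)=\begin{pmatrix}\mathcal H(\hat w)u+A_*^\top u'\\ A_*u-\hat y+P\big(\tfrac12g''(x^*)[u,u]-u'\big)\end{pmatrix}.$$

Since $PA_*=0$ and $P\hat y=0$, Taylor's formula shows that $\Psi$ and $\Psi'_z$ are jointly continuous, including at $\mu=0$.

The system $\Psi(z,0)=0$ is triangular. By Lemma 4(i) at $\hat w$, its first block and the $Q$-component of its second block determine $(u,Qu')=(\xi,\eta)$. The $P$-component then gives $Pu'=\nu$. The same structure shows that $\Psi'_z$ is nonsingular at this unique zero. The implicit function theorem with a continuous parameter provides a locally unique solution $z(\mu)\to(\xi,\eta+\nu)$. We set $\mathbf w(\mu)=\hat w+\mu z(\mu)$.

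Conversely, let $F(w,\mu)=0$ with $w$ near $\hat w$. Lemma 4(i) gives $\|x-x^*\|+\|Q(y-\hat y)\|=\mathrm O(\mu)$. Hence $Py=Pg(x)/\mu=\mathrm O(\mu)$. So $(w-\hat w)/\mu$ is bounded, and as $\mu\to0$ it can accumulate only at the zero of $\Psi(\cdot,0)$. It therefore equals $z(\mu)$ for small $\mu$. □

### 4.2 Asymptotic results

In this subsection we use the scaled errors

$$\zeta_k=(\xi_k,\eta_k)=\mu_k^{-1}\big(x_k-x^*,\,Q(y_k-y^*)\big)\in X.$$

**Theorem 2** *Let Assumptions 1 and 5–7 hold. Suppose that $w_k\to w^*$ and $y^*=\hat y$. Then, whatever the choices in Steps 1 and 4, we have $\|F(w_k^+,\mu_k^+)\|=\mathrm o(\mu_k^+)$, the steps are eventually full, and*

$$x_k=\mathbf x(\mu_k)+\mathrm o(\mu_k),\qquad Qy_k=Q\mathbf y(\mu_k)+\mathrm o(\mu_k). \tag{18}$$

*If in addition $\liminf t_k>1/2$, then $w_k=\mathbf w(\mu_k)+\mathrm o(\mu_k)$.*

*Proof* Here $Py_k\to0$. By (9) and (17), every large close index satisfies

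$$\|F(w_k^+,\mu_k^+)\|\le(\omega_kt_k+C\chi_k)R_k,\qquad\omega_k=C\Big(\frac{\|E_k\|}{t_k}+\|Py_k\|\Big)\to0.$$

By (4) and Lemma 3 with $\bar\gamma=1$, we get $r_k=\mathrm o(\mu_k)$. Thus $R_k=\mathrm O(\mu_k)$ and $\chi_k=\mathrm O(\mu_k)=\mathrm o(t_k)$. The displayed bound is then $\mathrm o(\mu_k^+)$, so the steps are eventually full by Step 4.

By Lemma 4(i), $\{\zeta_k\}$ is bounded. Also $F(w_k,0)/\mu_k\to(0,\hat y)$. Expansion (16) then gives $\zeta_k\to(\xi,\eta)$, which is (18) by Lemma 5.

For the last claim, put $\nu_k=Py_k/\mu_k$. For a full step, the second row of (2) reads

$$g(x_k)+A(x_k)d_k^x=\mu_k\big(y_{k+1}-(1-t_k)y_k\big).$$

We apply $\mu_k^{-2}P$ and use $x_k-x^*=\mu_k\xi+\mathrm o(\mu_k)$ and $d_k^x=(t_k-1)\mu_k\xi+\mathrm o(\mu_k)$. This gives

$$(2t_k-1)\nu+\mathrm o(1)=t_k\nu_{k+1}-(1-t_k)\nu_k.$$

If $\liminf t_k>1/2$, it follows that

$$\nu_{k+1}-\nu=\frac{1-t_k}{t_k}(\nu_k-\nu)+\mathrm o(1).$$

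Since also $t_k\le b$, we have $\limsup|1-t_k|/t_k<1$. Hence $\nu_k\to\nu$. □

Under the hypotheses of [2, Theorem 3], we have $Q=I$ and $y^*=\hat y$, and Assumption 5 holds as a consequence of that theorem. So the hypotheses of Theorem 2 are satisfied, and (18) is exactly the tangency obtained there.

For the other multipliers the behavior is different.

**Theorem 3** *Let Assumptions 1 and 5–7 hold. Suppose that $w_k\to w^*$, that $v:=y^*-\hat y\ne0$, and that the steps are eventually full, as in Theorem 1. Then*

$$\sum_k t_k<\infty,\qquad y_k-y^*=\Big(\sum_{j\ge k}t_j\Big)\big(v+\mathrm o(1)\big),\qquad\liminf\frac{\varepsilon_k}{\mu_k^+}\ge\|v\|.$$

*If SOSC also holds at $(x^*,y^*-v)$ and at $(x^*,y^*+v)$, then (18) holds.*

*Proof* We have $Py_k\to v$ and $y_{k+1}-y_k\to0$. By (7) and (17), every large close index satisfies

$$t_k\le C\big(\|y_{k+1}-y_k\|+\mu_k^{2\gamma-1}\big),$$

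and the right-hand side tends to zero. So (9) gives (13) for every $\bar\gamma\in[\gamma,1)$. By Lemma 3 all large indices are close, hence $t_k\to0$, and (15) follows as in the proof of Theorem 1.

Now (17) becomes $d_k^y=-t_k(v+\mathrm o(1))$. Taking the scalar product with $v$ shows that $\sum t_k<\infty$. Summing over $j\ge k$ gives the expansion of $y_k$. From (12) we get

$$g(x_{k+1})=\mu_{k+1}\big(\hat y+\mathrm o(1)\big). \tag{19}$$

Hence $\varepsilon_k\ge\|g(x_{k+1})-\mu_{k+1}y_{k+1}\|=\mu_k^+(\|v\|+\mathrm o(1))$.

To prove (18), let

$$G=\sum_iv_i\nabla^2g_i(x^*)=\mathcal H(w^*)-\mathcal H(\hat w).$$

By Lemma 4(i) and (15), $d_k^x=-\mu_k\xi_k+\mathrm o(R_k)$. Then (11) gives

$$\nabla_x\mathcal L(w_{k+1})=\mu_{k+1}G\xi_k+\mathrm o(t_kR_k).$$

Expansion (16) yields $R_k\le C\mu_k(1+\|\zeta_k\|)$ and

$$F(w_{k+1},0)=\mu_{k+1}\mathcal J(w^*)\zeta_{k+1}+\mathrm o(t_kR_k).$$

Combining these relations with (19), we obtain

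$$\mathcal J(w^*)\zeta_{k+1}=(G\xi_k,\hat y)+\mathrm o(1+\|\zeta_k\|).$$

The vector $\zeta=(\xi,\eta)$ of Lemma 5 satisfies $\mathcal J(w^*)\zeta=(G\xi,\hat y)$. Therefore

$$\zeta_{k+1}-\zeta=T(\zeta_k-\zeta)+\mathrm o(1+\|\zeta_k-\zeta\|), \tag{20}$$

where the linear map $T:X\to X$ is defined by $\mathcal J(w^*)T(u,u')=(Gu,0)$.

Let $(u,u')$ be a complex eigenvector of $T$ with eigenvalue $\lambda\ne0$. Then $u\ne0$, $A_*u=0$ and $\lambda\,\bar u^\top\mathcal H(w^*)u=\bar u^\top Gu$. By hypothesis, both matrices $\mathcal H(w^*)\pm G$ are positive definite on $\ker A_*$, so $|\lambda|<1$. Thus $T$ is a contraction in a suitable norm, and (20) gives $\zeta_k\to\zeta$. □

The degenerate test problems of [2] are built by appending the constraint $g_1-g_1^2=0$. Suppose that the original problem satisfies Assumption 1, LICQ and SOSC at $x^*$. The new problem has a line of multipliers, and $\ker A_*$ is unchanged. The restriction of the Hessian to this kernel is the same at every multiplier, because $\nabla g_1(x^*)$ is orthogonal to the kernel. Hence all the error bound and second order hypotheses of Theorems 1–3 hold, whichever multiplier is the limit. For runs satisfying (3), this accounts for the superlinear convergence reported in [2].

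## 5 Sharpness of the results

We use a problem that is standard in the study of critical multipliers [14]:

$$\text{minimize }\tfrac12x^2\quad\text{subject to}\quad\tfrac12x^2=0.$$

Here $S=\{0\}\times\mathbb R$, SOSC holds exactly when $y>-1$, $\hat y=0$ and $\mathbf w\equiv0$. We take $s_k=1/(k+1)$ and the exact Hessian $H_k=1+y_k$, which is admissible for $y_k>-1$. System (2) gives

$$x_k^+=\lambda_kx_k,\qquad1+y_k^+=(1-\lambda_k)(1+y_k),\qquad\lambda_k=\frac{x_k^2/2+\mu_k^+y_k}{x_k^2+\mu_k(1+y_k)}. \tag{21}$$

### 5.1 The proximity exponent

**Proposition 1** *Let $\gamma_*=1/(2-\sigma)$, $\mu_{k+1}=\mu_k^+=\mu_k^{1+\sigma}$ and $w_0=(3\mu_0^{\gamma_*},0)$, with $\mu_0$ small enough.*

*(i) For $\varepsilon_k=4(\mu_k^+)^{\gamma_*}$, the sequence $w_k=(3\mu_k^{\gamma_*},0)$ complies with Algorithm 1, and none of its steps is full. Thus Theorems 1 and 2 are false for $\gamma=\gamma_*$.*

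*(ii) For the tolerance (6) with $\rho\ge1/4$ and $\theta\ge1$, all steps are full, but $w_k\to(0,-1)$ and $x_{k+1}/x_k\to1/2$.*

*Proof* Put $h_k=x_k/\mu_k^{\gamma_*}$ and $p_k=x_k^2/\mu_k$. Since $2\gamma_*-1=\sigma\gamma_*$, we have $p_k=h_k^2t_k^{\gamma_*}$.

(i) We have $r_{k+1}\le4\mu_{k+1}^{\gamma_*}$, so $w_{k+1}$ is a valid output of the inner algorithm. Also $\lambda_k=p_k/(2+2p_k)$ with $p_k=9t_k^{\gamma_*}$. For small $\mu_0$ this gives

$$\|F(w_k^+,\mu_k^+)\|\ge(1-\lambda_k)\lambda_kx_k\ge13(\mu_k^+)^{\gamma_*}>\varepsilon_k.$$

(ii) We show by induction that $h_k\ge3$ and $y_k\in(-1,0]$. These properties imply $x_k^2\ge9\mu_k^+$, so (21) gives

$$\tfrac7{36}\min\{p_k,1\}\le\lambda_k\le\tfrac12.$$

Hence $y_k^+\in(-1,0]$. Since $\lambda_k(1-\lambda_k)$ and $\lambda_k^2$ are at most $1/4$, we have $\|F(w_k^+,\mu_k^+)\|\le r_k/4+\mu_k^+$. The step is therefore full. If $t_0^{\gamma_*}\le1/9$, then

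$$h_{k+1}=\lambda_kh_kt_k^{-\gamma_*}\ge\tfrac7{36}h_k\min\{h_k^2,t_k^{-\gamma_*}\}\ge h_k,$$

which completes the induction.

Suppose that $p_k<1$ for all $k$. Then $h_{k+1}\ge\frac7{36}h_k^3$, so $\frac7{36}h_k^2\ge(7/4)^{3^k}$. This contradicts $h_k^2<t_k^{-\gamma_*}=t_0^{-\gamma_*(1+\sigma)^k}$. Thus $p_k\ge1$ for some $k$. From that index on, $p_{k+1}=\lambda_k^2p_k/t_k\ge2p_k$, provided that $t_0\le1/60$. So $p_k\to\infty$ and $\lambda_k\to1/2$, and (21) gives the conclusion. □

Part (i) uses the freedom left to the inner algorithm. Part (ii) involves no inner iteration and covers the values $\rho=0.9$ and $\theta=10$ of [2]. Without a cap on (6), the convergence can thus be only linear, from starting points arbitrarily near a point satisfying SOSC.

### 5.2 The conditions for tangency

*The ratio $1/2$.* Take $w_0=(0,1)$, $t_k\equiv t\le1/2$ and $\varepsilon_k=\mu_k^+$. By (21), all steps are full, $x_k=0$ and $y_k=(1-t)^k$, whereas $\mu_k=t^k\mu_0$. So $y_k\ne\mathrm o(\mu_k)$, and the last assertion of Theorem 2 fails for these ratios.

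*The reflected multiplier and the factor $C^k$.* Take $w_0=(\mu_0,-3/4)$, $\mu_k^+=\mu_k^{1+\sigma}$ and $\varepsilon_k=(\mu_k^+)^\gamma$, with $\frac{1+\sigma}2<\gamma<1$ and $\mu_0$ small.

Suppose that $|x_k|\le\mu_k^\gamma$ and $y_k\in[-0.8,-0.7]$. Then $x_k^2/\mu_k^+\le\mu_0^{2\gamma-1-\sigma}$ is small, and (21) gives $-5t_k\le\lambda_k\le-2t_k$. Hence

$$|x_k^+|\le5t_k^{1-\gamma}(\mu_k^+)^\gamma,\qquad|y_k^+-y_k|\le5t_k,$$

and the step is full. Since $5\sum t_k<0.05$ for small $\mu_0$, these properties hold for all $k$ by induction.

The limit multiplier lies in $[-0.8,-0.7]$. SOSC holds at $y^*$ and at $y^*-v=0$, but not at $y^*+v=2y^*$. Moreover $|x_k|\ge2^k\mu_k$. So the hypothesis at $y^*+v$ cannot be deleted from Theorem 3, and the geometric factor in Theorem 1 is needed.

### 5.3 The error bound and the existence of a multiplier

Assumption 2 cannot be omitted from Corollary 1. Consider the minimization of $x_1^4$ subject to $x_2=0$. With $E_k=\tau_kI$, a full step multiplies the first coordinate by a factor of at least $2/3$.

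We finally consider an empty multiplier set, a difficulty also mentioned in [2].

**Proposition 2** *Let $x^*$ be a feasible point of (1) with no Lagrange multiplier. Along any subsequence on which $x_k\to x^*$ and $r_k=\mathrm O(\sqrt{\mu_k})$, we have $\sqrt{\mu_k}=\mathrm O(\|x_k-x^*\|)$.*

*Proof* Put $e_k=\|x_k-x^*\|$. There is $u\in\ker A(x^*)$ with $\nabla f(x^*)^\top u=1$. Since $u^\top\nabla_x\mathcal L(w_k)\to0$, we have $y_k^\top A(x_k)u\to-1$. Hence $1\le C\|y_k\|e_k$ for large $k$. On the other hand,

$$\mu_k\|y_k\|\le\|g(x_k)\|+r_k\le C(e_k+\sqrt{\mu_k}).$$

It follows that $\mu_k\le Ce_k(e_k+\sqrt{\mu_k})$, which proves the claim. □

The primal estimates of Theorem 1 are therefore impossible without a multiplier. Proposition 2 does not decide whether some weaker form of superlinear convergence can occur in that case.
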